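# A universal backward error bound for exact and inexact subspace iteration with a random Cayley transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace iteration with the generalized Cayley transformation for the non-Hermitian problem $Av=\lambda Bv$, in exact complex arithmetic. Suppose that the zero of the transformation is drawn once, uniformly from the Riemann sphere. We prove that for every regular pencil, every pole that is not an eigenvalue and every $p$-dimensional starting space, the mean square relative backward error after $k$ steps with exact solves is at most $p/(k+1)$. No spectral gap, condition number or dimension enters. The bound comes from an exact identity. In the worst case over pencils and starting blocks, no extraction from the same block Krylov space improves it, even by a constant factor. For inexact solves, we show that the usual stopping rule cannot guarantee such a bound unless its tolerance is exponentially small in $k$. A tolerance of $1/(k+1)$ preserves the bound up to an absolute constant if the inner solver is a fixed linear map, or if earlier solves are recycled in a consistent way.

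*Keywords:* Inexact subspace iteration; Cayley transformation; Backward error; Nonnormality; Starting vector

## 1. Introduction

Linear stability analysis and many other applications call for a few eigenvalues of a large non-Hermitian pencil $(A,B)$. A standard method is subspace iteration with the generalized Cayley operator $(A-\sigma_1B)^{-1}(A-\sigma_2B)$, which contains shift-invert as the limiting case $\sigma_2=\infty$ [15]. For large problems, the systems with $A-\sigma_1B$ are solved by a preconditioned inner iteration. Two questions then determine the cost: how many outer steps are needed, and how accurate must the inner solves be? In this paper we give answers, in terms of backward error, that hold for all pencils.

The classical analysis of the outer iteration [19] requires a gap between the moduli of the wanted and unwanted transformed eigenvalues. Golub and Ye [9], Robbé, Sadkane and Spence [16], and Ye and Zhang [22] extend this analysis to inexact solves. Xue and Elman [21] treat both spectral transformations. They measure the error by the angle between the two images of the current subspace, solve a correction equation to a fixed relative tolerance, and build starting vectors from earlier solves. In all these results, the constants and the admissible tolerances depend on spectral separation and on the starting space. They can be arbitrarily poor for nonnormal pencils.

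Gap-free bounds are well known for positive definite matrices and for singular subspaces [13,11], and the effect of noise in the Hermitian case is studied in [12]. For non-Hermitian problems, recent global guarantees involve the eigenvector condition number [2], or control it by first perturbing the input [1,6,17,5]. For linear systems, condition-free bounds on the backward error appear in [7,4], and those without transposes require restrictions on the spectrum. We know of no earlier convergence bound for subspace iteration that is uniform over all pencils.

Our starting point is that $\sigma_2$ can be varied without changing the coefficient matrix or the preconditioner of the inner systems. As $\sigma_2$ varies, the $k$th iterate traces an algebraic curve of subspaces. The speed of this curve is $k+1$ times a residual that controls the angle used in [21], while its area is fixed by its degree. This leads to the following results.

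1. *A universal rate.* For uniformly random $\sigma_2$, the mean square of this residual is at most $p/(k+1)$, and generically it equals $p/(k+1)$. The same upper bound holds for the relative backward error (Theorem 3.1 and Corollary 3.2).
2. *Optimality.* On some pencils and starting blocks, no subspace of the whole block Krylov space does better (Theorem 3.3). Randomizing the pole of shift-invert gives no such rate (Proposition 3.5).
3. *The eigenvalues found.* From a random start, with high probability and for large enough $k$, some iterate with small backward error carries eigenvalues almost as dominant, in geometric mean, as the wanted ones. The exception is when the iteration shows that the pole itself is nearly an eigenvalue (Theorem 3.4).
4. *Inexact solves.* The stopping rule of [21] alone needs $\Omega(k)$ digits per solve to guarantee the rate at step $k$. With a fixed linear solver, or a variant of the starting vector of [21], $O(\log k)$ digits suffice (Theorems 4.1 and 4.2).

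Section 2 describes the algorithm and the error measures. Section 3 treats exact solves, Section 4 treats inexact solves, and Section 5 concludes. Rounding errors are not considered.

## 2. Subspace iteration and preliminary results

Throughout, $A,B\in\mathbb C^{n\times n}$, $1\le p<n$, and $\|\cdot\|$ is the spectral norm. We write $X$ for an orthonormal basis of a subspace $\mathcal X$, and set $\nu=\|[A,\ B]\|$.

### 2.1. The Cayley transformation and the random parameter

For $\sigma\in\mathbb C$, let $c=(1+|\sigma|^2)^{1/2}$ and define

$$A_\sigma=\frac{A-\sigma B}{c},\qquad B_\sigma=\frac{\bar\sigma A+B}{c}. \tag{2.1}$$

This is a unitary recombination of the pair $(A,B)$, with inverse

$$A=\frac{A_\sigma+\sigma B_\sigma}{c},\qquad B=\frac{B_\sigma-\bar\sigma A_\sigma}{c}. \tag{2.2}$$

In particular, $\|A_\sigma\|\le\nu$. With $da$ denoting area in the plane, the uniform probability measure on the Riemann sphere is

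$$d\mu(\sigma)=\frac{da(\sigma)}{\pi(1+|\sigma|^2)^2}.$$

Let the pole $\sigma_1$ be any point with $A-\sigma_1B$ nonsingular. Replacing $(A,B)$ by $(A_{\sigma_1},B_{\sigma_1})$ moves the pole to $0$, and moves $\sigma_2$ to $\sigma=(\sigma_2-\sigma_1)/(1+\bar\sigma_1\sigma_2)$. This rotation of the sphere preserves $\mu$, $\nu$, the iterated subspaces and the backward error defined below. We may therefore assume that **$A$ is nonsingular and $\sigma_1=0$**. The matrix $B$ is arbitrary.

**Algorithm 1.** Subspace iteration with a random Cayley parameter.

> Given $X_0\in\mathbb C^{n\times p}$ with orthonormal columns, draw $\sigma$ independently of $X_0$.
>
> For $i=0,\dots,k-1$:
> 1. Solve $AY_i=BX_i$.
> 2. Let $X_{i+1}$ be an orthonormal basis of the range of $X_i-\sigma Y_i$.

Thus $\mathcal X_k=(I-\sigma A^{-1}B)^k\mathcal X_0$. A Schur–Rayleigh–Ritz step changes only the basis and may be included.

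We call $\sigma$ *$\omega$-spread*, for $0<\omega\le1$, if its distribution is at most $\mu/\omega$. For example, $\sigma$ may be uniform on a cap of measure $\omega$ around the parameter that the user would otherwise have chosen. Such a $\sigma$ is almost surely not an eigenvalue, and we ignore the exceptional values.

### 2.2. Tools to measure the error

A $p$-dimensional space $\mathcal X$ is *deflating* for $(A,B)$ if $\dim(A\mathcal X+B\mathcal X)\le p$. Its *backward error* $\beta(\mathcal X)$ is the least value of $\|[\Delta A,\ \Delta B]\|_F$ for which it is deflating for $(A+\Delta A,B+\Delta B)$. The relative backward error is $\beta/\nu$. Minimizing first for a fixed image space gives

$$\beta(\mathcal X)=\min_{\Pi}\|(I-\Pi)[AX,\ BX]\|_F, \tag{2.3}$$

where $\Pi$ ranges over orthogonal projectors of rank $p$. Hence $\beta$ is computable from the singular values of an $n\times2p$ matrix.

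For a matrix $G$, let $r_G(x)=\min_\theta\|(G-\theta I)x\|$. If $\|G\|\le1$, the minimum is attained with $|\theta|\le1$, so $r_G$ is 2-Lipschitz. If $\|x\|=1$, the two singular values of $[x,\ Gx]$ have product $r_G(x)$. For the pencils $(I,G)$ and $(G,I)$, this gives

$$\beta(\operatorname{span}\{x\})\ge r_G(x)/\nu. \tag{2.4}$$

The following residual is the quantity that obeys an exact law.

**Proposition 2.1.** *Let $A_\sigma$ be nonsingular, let $\Pi$ be the orthogonal projector onto $A_\sigma\mathcal X$, and put*

$$\rho=\|(I-\Pi)B_\sigma A_\sigma^{-1}\Pi\|_F. \tag{2.5}$$

(1) *The space $\mathcal X$ is deflating for a regular pencil $(\widetilde A,\widetilde B)$ with*

$$\|[\widetilde A-A,\ \widetilde B-B]\|_F\le\nu\rho,\qquad \widetilde A_\sigma=A_\sigma,\qquad \widetilde AX=\Pi AX.$$

(2) *The principal angles $\phi_j$ between $A\mathcal X$ and $(A-\sigma B)\mathcal X$ satisfy*

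$$\sum_j\sin^2\phi_j\le(1+\|BA^{-1}\|^2)\rho^2.$$

**Proof.** Since $A_\sigma X=\Pi A_\sigma X$, we have

$$(I-\Pi)B_\sigma X=\big[(I-\Pi)B_\sigma A_\sigma^{-1}\Pi\big]A_\sigma X. \tag{2.6}$$

Keep $A_\sigma$, replace $B_\sigma$ by $B_\sigma-(I-\Pi)B_\sigma XX^*$, and transform back by (2.2). By (2.6), the change has Frobenius norm at most $\nu\rho$. Both new matrices map $\mathcal X$ into $A_\sigma\mathcal X$, and (2.2) gives $\widetilde AX=\Pi AX$. The new pencil is regular because $A_\sigma$ is nonsingular.

For (2), choose $F$ so that $U=AXF$ has orthonormal columns. By (2.2), $(I-\Pi)U=(\sigma/c)(I-\Pi)B_\sigma XF$. Thus (2.6) gives $\|(I-\Pi)U\|_F\le\rho\|A_\sigma A^{-1}\|$. Finally, $\|A_\sigma A^{-1}\|\le\|[I,\ BA^{-1}]\|$. □

### 2.3. The area of a polynomial family of subspaces

The next lemma is the classical fact that the Fubini–Study area of an algebraic curve is proportional to its degree [10]. Such curves of subspaces also occur in systems theory [14]. We include the proof, writing $\partial,\bar\partial$ for the Wirtinger derivatives in $\sigma$.

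**Lemma 2.2.** *Let $Y(\sigma)$ be an $n\times p$ matrix polynomial of degree at most $N$ that has rank $p$ for some $\sigma$. Let $\Pi(\sigma)$ be the orthogonal projector onto its range. Then*

$$\int_{\mathbb C}\|(I-\Pi)Y'(Y^*Y)^{-1/2}\|_F^2\,da=\pi d$$

*for an integer $0\le d\le Np$. If $Y(\sigma)$ has rank $p$ for every $\sigma$, and the coefficient of $\sigma^N$ also has rank $p$, then $d=Np$.*

**Proof.** Let $D=Y^*Y$. Away from finitely many points, $\partial\log\det D=\operatorname{tr}(D^{-1}Y^*Y')$, and therefore

$$\begin{aligned}\bar\partial\partial\log\det D&=\operatorname{tr}(D^{-1}Y'^*Y')-\operatorname{tr}(D^{-1}Y'^*YD^{-1}Y^*Y')\\&=\|(I-\Pi)Y'D^{-1/2}\|_F^2.\end{aligned}$$

Write the vector of $p\times p$ minors of $Y$ as $g(\sigma)h(\sigma)$, where $g$ is their greatest common divisor. The vector polynomial $h$ has no zeros and has degree $d\le Np$. Under the additional rank assumptions, $d=Np$.

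By the Cauchy–Binet formula, $\det D=|g|^2\|h\|^2$. Since $\log|g|$ is harmonic off its zeros, the integrand equals $\frac14\Delta\log\|h\|^2$ almost everywhere. By Green's theorem, its integral over $|\sigma|<R$ is

$$\frac14\oint_{|\sigma|=R}\frac{\partial}{\partial R}\log\|h\|^2\,|d\sigma|=\frac{2\pi R}{4}\Big(\frac{2d}{R}+O(R^{-2})\Big).$$

This tends to $\pi d$ as $R\to\infty$. □

## 3. Convergence analysis with exact solves

### 3.1. An identity for the mean square residual

Let $\rho_k(\sigma)$ be the residual (2.5) of the iterate $\mathcal X_k$ computed with parameter $\sigma$.

**Theorem 3.1.** *For every nonsingular $A$, every $B$, every $p$-dimensional $\mathcal X_0$ and every $k\ge0$,*

$$\int\rho_k(\sigma)^2\,d\mu(\sigma)\le\frac{p}{k+1}. \tag{3.1}$$

*If every eigenvalue of $A^{-1}B$ has algebraic multiplicity at most $n-p$, then equality holds for almost every $\mathcal X_0$.*

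**Proof.** Put $N=k+1$ and $T=BA^{-1}$. The space $A_\sigma\mathcal X_k$ is the range of

$$Y(\sigma)=(A-\sigma B)(I-\sigma A^{-1}B)^kX_0=(I-\sigma T)^NAX_0.$$

The factors $I-\sigma T$ commute with their derivative, so

$$Y'=-NT(I-\sigma T)^{-1}Y=-NB(A-\sigma B)^{-1}Y.$$

By (2.1),

$$B_\sigma A_\sigma^{-1}=\bar\sigma I+(1+|\sigma|^2)B(A-\sigma B)^{-1}.$$

The matrix $Y(Y^*Y)^{-1/2}$ is an orthonormal basis of $A_\sigma\mathcal X_k$, and it is annihilated by $I-\Pi$. Consequently,

$$\|(I-\Pi)Y'(Y^*Y)^{-1/2}\|_F=\frac{N\rho_k(\sigma)}{1+|\sigma|^2}.$$

Lemma 2.2 now gives $N^2\int\rho_k^2\,d\mu=d\le Np$, which is (3.1).

Equality holds if $A\mathcal X_0$ intersects trivially the kernel of $T^N$ and the kernels of the finitely many singular matrices $(I-\lambda T)^N$. Under the multiplicity assumption, these kernels have dimension at most $n-p$. Almost every $\mathcal X_0$ then has this property. □

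Combining the theorem with Proposition 2.1 gives our main bound.

**Corollary 3.2.** *If $\sigma$ is $\omega$-spread, then for every nonsingular $A$, every $B$ and every starting space, Algorithm 1 satisfies*

$$\mathbb E\,\beta(\mathcal X_k)^2\le\frac{p\,\nu^2}{\omega(k+1)}. \tag{3.2}$$

*The principal angles between $A\mathcal X_k$ and $(A-\sigma B)\mathcal X_k$ satisfy*

$$\mathbb E\sum_j\sin^2\phi_j\le\frac{p\,(1+\|BA^{-1}\|^2)}{\omega(k+1)}.$$

The largest of these sines is the error estimate of [21] for the Cayley pair.

**Remark 3.1.** When the transformed spectrum has a gap, the usual linear convergence still holds, since the iteration itself is unchanged. Equality in (3.1) is compatible with this. For an easy pencil, the integral concentrates on a thin set of parameters where transformed eigenvalues nearly tie in modulus. Generically, the pencil affects how the residual is distributed over $\sigma$, but not its mean square.

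**Remark 3.2.** Replacing $(A,B)$ by $(LAR,LBR)$, with $L,R$ nonsingular, only changes the coordinates of the iterates. The same run therefore satisfies (3.2) in any fixed inner products on the domain and the range. For a discretized differential operator, one may use Sobolev norms in which $\nu$ is bounded independently of the mesh.

**Remark 3.3.** Real parameters do not suffice. If $A=I$, $B$ is the rotation of the plane by a right angle, and $X_0$ is a real unit vector, then $\beta(\mathcal X_k)=1$ for all real $\sigma$ and all $k$.

### 3.2. Optimality of the bound

The $k$ block solves of Algorithm 1 generate the block Krylov space

$$\mathcal K_k=\mathcal X_0+A^{-1}B\mathcal X_0+\dots+(A^{-1}B)^k\mathcal X_0.$$

Methods that keep the pole but use adaptive Cayley parameters, polynomial filters, or Ritz, harmonic or refined extraction all return a subspace of $\mathcal K_k$. None of them has a better worst case than (3.2) with $\omega=1$, even with a larger block.

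**Theorem 3.3.** *For all $k\ge0$, $s\ge p$ and $t>0$, there are nonsingular $A,B$ with $\nu^2=1+t^2$ and a starting block with $s$ columns such that every $p$-dimensional $\mathcal X\subseteq\mathcal K_k$ satisfies $\beta(\mathcal X)^2\ge p/(k+1)$.*

**Proof.** Put $N=k+1$. On an orthonormal basis $e_0,\dots,e_N$, define

$$Ae_j=\sqrt{\tfrac{N-j}{N}}\,e_j,\qquad Be_j=\sqrt{\tfrac{j+1}{N}}\,e_{j+1}\qquad(0\le j<N),$$

together with $Ae_N=te_N$ and $Be_N=te_0$. Then $AA^*+BB^*=I+t^2(e_0e_0^*+e_Ne_N^*)$, so $\nu^2=1+t^2$.

Take the direct sum of $s$ copies, and start from the $s$ copies of $e_0$. The space $\mathcal K_k$ is spanned by the copies of $e_0,\dots,e_{N-1}$. On this space, $A$ and $B$ do not depend on $t$, and $A^*A+B^*B$ acts as $(1+1/N)I$. Hence

$$\|[AX,\ BX]\|\le1,\qquad\|[AX,\ BX]\|_F^2=p+p/N.$$

Every orthogonal projector $\Pi$ of rank $p$ therefore satisfies $\|\Pi[AX,\ BX]\|_F^2\le p$. The claim follows from (2.3). □

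This trace argument is in the spirit of the estimates for hyponormal operators in [3].

### 3.3. Which eigenvalues are found

A small backward error does not by itself show that the wanted eigenvalues have been found. The operator $\mathcal C=A^{-1}A_\sigma$ maps an eigenvalue $\lambda$ of the pencil to $\vartheta(\lambda)=(1-\sigma/\lambda)/c$. We set $\vartheta(\infty)=1/c$ and $\vartheta(0)=\infty$. Let $\tau$ be the geometric mean of the $p$ largest values of $|\vartheta(\lambda)|$, counted with multiplicity, and write $\log_+=\max(\log,0)$.

**Theorem 3.4.** *Let $\mathcal X_0$ be a uniformly random $p$-dimensional subspace, and let $\sigma$ be $\omega$-spread and independent of it. Let $0<\varepsilon,\xi<1$, and suppose that*

$$\varphi:=\frac{2p(1+\log k)}{\xi\omega\varepsilon^2k}\le\frac12.$$

*With probability at least $1-\xi$, one of the following holds for Algorithm 1.*

(a) *Some $\mathcal X_i$ with $i\le k$ contains a unit vector $x$ with $\|Ax\|\le\varepsilon\nu$.*

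(b) *Some $\mathcal X_i$ with $i<k$ is deflating for a regular pencil within Frobenius distance $\varepsilon\nu$ of $(A,B)$. The geometric mean $\widetilde\tau$ of $|\vartheta|$ over the $p$ eigenvalues of that pencil on $\mathcal X_i$ satisfies*

$$\log\frac{\widetilde\tau}{\tau}\ge-2\varphi\log_+\frac1{\varepsilon\tau}-\frac2k\Big(\frac{1+\log n}{\xi}+\log\frac1\varepsilon\Big). \tag{3.3}$$

**Proof.** Call $i<k$ *good* if $\rho_i\le\varepsilon$. By Theorem 3.1, the expected number of other indices is at most $p(1+\log k)/(\omega\varepsilon^2)=\xi\varphi k/2$. With probability at least $1-\xi/2$, there are thus at least $(1-\varphi)k$ good indices.

Let $V$ be an orthonormal basis of a left invariant subspace of $\mathcal C$ for $p$ eigenvalues of largest modulus, chosen independently of $X_0$. Put $\operatorname{vol}Z=\det(Z^*Z)^{1/2}$ and $L=-\frac1p\log|\det V^*X_0|\ge0$. Then

$$\operatorname{vol}(\mathcal C^kX_0)\ge|\det V^*\mathcal C^kX_0|=(\tau^ke^{-L})^p. \tag{3.4}$$

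Represent $\mathcal X_0$ as the range of a standard complex Gaussian matrix $G$, so that $e^{2pL}=\det(G^*G)/|\det V^*G|^2$. By Gram–Schmidt, the numerator is a product of gamma variables of shapes $n-p+1,\dots,n$. The denominator is a product of gamma variables of shapes $1,\dots,p$. The expected logarithm of a gamma variable of shape $j$ is the digamma value $\psi(j)$. Hence

$$2\,\mathbb EL\le\psi(n)-\psi(1)\le1+\log n.$$

So $L\le(1+\log n)/\xi$ with probability at least $1-\xi/2$.

Assume that both events occur and that (a) fails. Define $t_i>0$ by $t_i^p=\operatorname{vol}(A_\sigma X_i)/\operatorname{vol}(AX_i)$. Then $\varepsilon t_i\le1$. Writing $A_\sigma X_i=AX_{i+1}\Gamma_i$, we have $\prod_{i<k}|\det\Gamma_i|=\operatorname{vol}(\mathcal C^kX_0)$. By (3.4),

$$\prod_{i<k}t_i^p=\operatorname{vol}(\mathcal C^kX_0)\,\frac{\operatorname{vol}(AX_k)}{\operatorname{vol}(AX_0)}\ge(\varepsilon\tau^ke^{-L})^p.$$

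Let $j$ maximize $t_j$ among the good indices. Then

$$(\varepsilon t_j)^{(1-\varphi)k}\ge\prod_{i<k}\varepsilon t_i\ge(\varepsilon\tau)^k\varepsilon e^{-L}.$$

Taking logarithms gives

$$\log\frac{t_j}{\tau}\ge-\frac1{1-\varphi}\Big(\varphi\log\frac1{\varepsilon\tau}+\frac{L+\log(1/\varepsilon)}k\Big).$$

Finally, take the pencil of Proposition 2.1(1) for $\mathcal X_j$. It satisfies $\widetilde\tau^{\,p}=\operatorname{vol}(A_\sigma X_j)/\operatorname{vol}(\Pi AX_j)\ge t_j^p$, where the value $\infty$ is allowed. This proves (3.3). □

In case (a), $x$ is an approximate eigenvector for the pole, which is the point that the transformation favors most. This case cannot occur if the smallest singular value of $A$ exceeds $\varepsilon\nu$.

### 3.4. Shift-invert with a random pole

One might expect a random shift in shift-invert to work equally well. It does not, even for the standard problem $B=I$.

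**Proposition 3.5.** *For every $k$ and $\xi>0$, there are a matrix $A$ with $\|A\|=3$ and a vector $x_0$ with the following property. For all $\sigma$ in the unit disc outside a set of area at most $\xi$, the vectors $x_i=(A-\sigma I)^{-i}x_0$, $0\le i\le k$, all have backward error at least $\nu/20$ for the pencil $(A,I)$.*

**Proof.** Choose finitely many disjoint open discs in the unit disc, with centers $c_j$ and radii $a_j\le a<1$, that cover all but area $\xi/2$. Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Put $Z_j=J+a_j^me_me_1^*$ and

$$A=\operatorname{diag}(3,-3)\oplus\bigoplus_j(c_jI+Z_j),\qquad x_0=(1,1)^T\oplus\bigoplus_ja_j^me_m.$$

For $v(w)=(1,w,\dots,w^{m-1})^T$ we have $(Z_j-wI)v(w)=(a_j^m-w^m)e_m$. For $i\ge1$, block $j$ of $x_i$ is therefore

$$\frac1{(i-1)!}\frac{d^{i-1}}{dw^{i-1}}\,\frac{v(w)}{1-(w/a_j)^m}\qquad\text{at }w=\sigma-c_j.$$

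As $m\to\infty$, the quotient converges locally uniformly in $\ell^2$. Its limit is $(1,w,w^2,\dots)^T$ for $|w|<a_j$ and $0$ for $|w|>a_j$. By Cauchy's estimates, the derivatives converge as well.

Fix $a$ small enough in terms of $k$. For $\sigma$ in disc $j$ and all large $m$, block $j$ of $x_i$ is then within $1/100$ of $e_i$ for $1\le i\le k$, and $\|x_i\|\le5/4$.

For $2\le i\le k$, we have $r_{Z_j}(e_i)=1$, so $r_A(x_i)\ge0.98$. For $i=1$, both entries of the leading $2\times1$ block have modulus at least $1/4$, so $r_A(x_1)\ge3/4$. For $i=0$, the ratio $r_A(x_0)/\|x_0\|$ tends to $3$. In all cases $r_A(x_i)\ge\|x_i\|/2$ for large $m$.

By continuity of measure, a single $m$ works outside a set of area at most $\xi$. Now apply (2.4) with $\nu^2=10$. □

## 4. Strategies for the inner iteration

### 4.1. Inner solves controlled only by a tolerance

Applied to the Cayley pair $(A,A-\sigma B)$, Algorithm 1 of [21] accepts any $Y$ as a basis of the next iterate provided that

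$$\frac{\|(A-\sigma B)X_i-AY\|}{\|(A-\sigma B)X_i\|}\le\delta\,\sin\angle\big(A\mathcal X_i,(A-\sigma B)\mathcal X_i\big). \tag{4.1}$$

This rule is stricter than a fixed relative tolerance $\delta$. We show that it does not preserve Corollary 3.2. The proof uses the familiar pseudo-eigenvectors of a Jordan block [20].

**Theorem 4.1.** *Let $0<\delta<1$ and $n\ge2\log_2(1/\delta)+30$. Let $J$ be the nilpotent upper Jordan block of order $n$, and take $A=I$, $B=I+J$ and $p=1$. For every $\sigma$ with $|\sigma|\ge1$ and every unit starting vector with $r_J(x_0)\ge\delta$, there is a run that satisfies (4.1) at every step and has*

$$\beta(\mathcal X_i)\ge\nu/30\qquad\text{for all }i\ge800n.$$

**Proof.** Write $r=r_J$ and $K=800n$. We have $A-\sigma B=-\sigma(J-zI)$, where $z=1/\sigma-1$ and $|z|\le2$. Up to scaling, a sequence of nonzero vectors is admissible if

$$y_{i+1}=(J-zI)y_i+f_i,\qquad\|f_i\|\le\delta\,r(y_i). \tag{4.2}$$

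*Construction.* Choose $\zeta$ with $|\zeta|=1/2$ and $\operatorname{Re}(\zeta\bar z)=0$. Then $|\pm\zeta-z|=\gamma$, where $\gamma=(|z|^2+1/4)^{1/2}$. The vectors $v_\pm=(1,\pm\zeta,\dots,(\pm\zeta)^{n-1})^T$ satisfy $(J\mp\zeta I)v_\pm=-(\pm\zeta)^ne_n$. Put $y_0=x_0$ and, for $i\ge1$,

$$s_i=(\zeta-z)^{i-1}v_++(-\zeta-z)^{i-1}v_-,\qquad y_i=(J-zI)^ix_0+\alpha s_i.$$

Here $|\alpha|=a:=\delta^2/3$, and the phase of $\alpha$ will be chosen below.

Since $\|v_\pm\|\le2/\sqrt3$, we have $\|f_0\|=a\|s_1\|\le\delta^2\le\delta\,r(x_0)$. For $i\ge1$, we have $\|f_i\|\le2^{1-n}a\gamma^{i-1}$. The assumption on $n$ gives $2^n\delta\ge2^{15}2^{n/2}\ge24K$. Thus (4.2) holds provided that

$$r(y_i)\ge\frac{a\gamma^{i-1}}{12K}\qquad\text{for all }i\ge1. \tag{4.3}$$

*Late steps.* The first three entries of $s=b_+v_++b_-v_-$ are $b_++b_-$, $\zeta(b_+-b_-)$ and $\zeta^2(b_++b_-)$. The first two have squared norm at least

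$$(|b_+|^2+|b_-|^2)/2. \tag{4.4}$$

Suppose that $|b_\pm|=1$. Then $1\le\|s\|^2\le16/3$, and the leading $2\times2$ minor of $[s,\ Js]$ is $4b_+b_-\zeta^2$, of modulus $1$. Hence $r(s)\|s\|\ge1$, and so $r(s)\ge\frac3{16}\|s\|$.

Since $J^n=0$, the binomial theorem gives

$$\|(J-zI)^i\|\le40^n(|z|+1/40)^i\le40^n(0.99\gamma)^i.$$

For $i\ge K$, it follows that

$$\frac{\|(J-zI)^ix_0\|}{a\gamma^{i-1}}\le7\,\delta^{-2}\,40^n\,0.99^i\le\frac1{200}.$$

As $r$ is 2-Lipschitz, we obtain $r(y_i)\ge\frac16\max(\|y_i\|,a\gamma^{i-1})$ for $i\ge K$, whatever the phase of $\alpha$. This proves (4.3) for these steps. It also gives $\beta(\mathcal X_i)\ge\nu/30$, by (2.4) and $\nu^2\le5$.

*Early steps.* Take $2K$ equally spaced candidates for $\alpha$ on the circle $|\alpha|=a$. They are at least $2a/K$ apart. Fix $1\le i<K$, and suppose that three candidates violate (4.3).

Each of them has a minimizer $\theta$ in the definition of $r(y_i)$, with $|\theta|\le1$. Each minimizer is at distance at least $1/2$ from one of $\pm\zeta$. Hence two candidates $\alpha,\alpha'$ have minimizers $\theta,\theta'$ at distance at least $1/2$ from the same one of these points.

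Let $Q=(J-\theta I)(J-\theta'I)$. Subtracting the two vectors $Qy_i$ gives

$$|\alpha-\alpha'|\,\|Qs_i\|\le\frac{4a\gamma^{i-1}}{12K}.$$

The first two entries of $Qs_i$ are those of a vector $b_+v_++b_-v_-$ with $\max|b_\pm|\ge\gamma^{i-1}/4$. By (4.4), $\|Qs_i\|\ge\gamma^{i-1}/(4\sqrt2)$. Hence $|\alpha-\alpha'|\le4\sqrt2\,a/(3K)<2a/K$, a contradiction.

Each of the $K-1$ early steps thus excludes at most two candidates. Some candidate therefore satisfies (4.3) for all $i$. □

**Remark 4.1.** The set $|\sigma|\ge1$ has measure $1/2$. For large $k$, the rule (4.1) therefore cannot guarantee a bound of the form (3.2) unless $\delta<2^{16-k/1600}$. The example has no spectral gap, so it does not conflict with the analysis in [21]. It describes what the stopping rule permits, and we do not claim that GMRES produces these particular errors.

### 4.2. Consistent inner solves and the starting vector

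The errors in Theorem 4.1 depend on $\sigma$. The remedy is to make all inner errors come from one small perturbation of $B$ that does not depend on $\sigma$. Corollary 3.2 then applies to the perturbed pencil, however ill-conditioned its eigenproblem may be.

One way is to replace Step 1 of Algorithm 1 by $Y_i=MBX_i$, with a fixed linear solver $M$. A second way admits any solver, including block-GMRES with tuning or subspace recycling. As in [21, Section 4.2] and [8], it assembles a starting vector from earlier solutions.

**Algorithm 2.** Inexact subspace iteration with consistent starting vectors.

> Given $X_0$, $\sigma$ and a tolerance $\eta$, set $V_0=X_0$.
>
> For $i=0,\dots,k-1$:
> 1. Without using $\sigma$, find $W_i$ with $\|BV_i-AW_i\|\le\eta\|BV_i\|$.
> 2. Set $Y_i=\sum_{j<i}W_jV_j^*X_i+W_iV_i^*X_i$.
> 3. Let $X_{i+1}$ be an orthonormal basis of the range of $X_i-\sigma Y_i$.
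> 4. Let $V_{i+1}$ be an orthonormal basis of the range of $(I-\sum_{j\le i}V_jV_j^*)W_i$.

The blocks $V_i$ have at most $p$ columns and may be empty. Step 1 may use all earlier $V_j$ and $W_j$, but not the iterates $X_1,X_2,\dots$, which depend on $\sigma$. The sum over $j<i$ in Step 2 is the starting vector. In contrast to [21], its residual is never corrected, and only the new direction is solved for.

Steps 1 and 4 form an inexact block Arnoldi process. Viewing such a process as exact for a perturbed problem is standard [18].

**Theorem 4.2.** *Let $A$ be nonsingular, let $B$ and $X_0$ be arbitrary, and let $\sigma$ be $\omega$-spread. Suppose that $\mathcal X_k$ is computed in one of the following ways:*

(a) *by Algorithm 1 with $Y_i=MBX_i$, where $M$ is independent of $\sigma$ and $\|I-AM\|\le(k+1)^{-1/2}$;*

(b) *by Algorithm 2 with $\eta\le1/(k+1)$.*

*Then the backward error with respect to the original pencil satisfies*

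$$\mathbb E\,\beta(\mathcal X_k)^2\le\frac{9p\,\nu^2}{\omega(k+1)}.$$

**Proof.** In case (a), let $\widetilde B=AMB$. Then $Y_i=A^{-1}\widetilde BX_i$ and $\|\widetilde B-B\|\le\nu/\sqrt{k+1}$.

In case (b), put $Z_j=BV_j-AW_j$ and $\widetilde B=B-\sum_{j<k}Z_jV_j^*$. The blocks $V_j$ are mutually orthogonal, so $A^{-1}\widetilde BV_j=W_j$. By induction, $\mathcal X_i$ lies in the span of $V_0,\dots,V_i$. Step 2 therefore gives $Y_i=A^{-1}\widetilde BX_i$. Moreover,

$$\|\widetilde B-B\|=\|[Z_0,\dots,Z_{k-1}]\|\le\sqrt k\,\eta\nu\le\nu/\sqrt{k+1}.$$

In both cases, $\widetilde B$ is independent of $\sigma$, and the iterates are the exact iterates for $(A,\widetilde B)$. Let $\widetilde\beta$ denote the backward error for this pencil. Since $\|[A,\ \widetilde B]\|\le2\nu$, Corollary 3.2 gives

$$\mathbb E\,\widetilde\beta(\mathcal X_k)^2\le\frac{4p\,\nu^2}{\omega(k+1)}.$$

By (2.3), $\beta\le\widetilde\beta+\sqrt p\,\|\widetilde B-B\|$. Minkowski's inequality completes the proof. □

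**Corollary 4.3.** *Suppose that a preconditioner $P$ satisfies $\|I-AP^{-1}\|\le q$ with $0<q<1$, and that $\sigma$ is $\omega$-spread. For $\varepsilon>0$, set*

$$k=\Big\lceil\frac{18p}{\omega\varepsilon^2}\Big\rceil,\qquad\ell=\Big\lceil\frac{\log(k+1)}{2\log(1/q)}\Big\rceil.$$

*Run $k$ outer steps, each with $\ell$ preconditioned Richardson steps from a zero initial guess. For every $B$ and every starting space, $\beta(\mathcal X_k)\le\varepsilon\nu$ with probability at least $1/2$. The run uses $kp\ell$ preconditioned matrix–vector products, $kp$ products with $B$, and storage for $O(p)$ vectors.*

**Proof.** The inner solver is $M=P^{-1}\sum_{j<\ell}(I-AP^{-1})^j$, so $I-AM=(I-AP^{-1})^\ell$. Apply Theorem 4.2(a) and Markov's inequality. □

**Remark 4.2.** Success can be checked by (2.3). Since the starting space is arbitrary, a failed run can continue from its last iterate with a new $\sigma$. The probability of $j$ consecutive failures is then at most $2^{-j}$.

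## 5. Conclusion

One random choice of the Cayley parameter gives subspace iteration a backward error bound that holds for all regular pencils and all starting spaces. The bound follows from an identity for the mean square residual. For a uniform parameter, its constant is optimal in the worst case among all extractions from the same block Krylov space.

For inexact solves, consistency of the errors is decisive. A tolerance alone must be exponentially small in the number of outer steps, whereas an inverse polynomial tolerance suffices for a fixed linear solver or for consistently recycled solves. Reusing earlier solutions, proposed in [21] to save work, can thus also supply a global convergence guarantee.

These results concern backward error. Forward accuracy still depends on the conditioning of the eigenproblem. It remains open whether an analogue of Theorem 4.2 holds in floating-point arithmetic with $O(\log(nk))$ bits.

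## References

[1] J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023).

[2] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR I: exact arithmetic, arXiv:2111.07976.

[3] C.A. Berger, B.I. Shaw, Selfcommutators of multicyclic hyponormal operators are always trace class, Bull. Amer. Math. Soc. 79 (1973) 1193–1199.

[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955.

[5] M.J. Colbrook, Deterministic regularisation of the nonsymmetric eigenproblem, arXiv:2611.28614.

[6] J. Demmel, I. Dumitriu, R. Schneider, Generalized pseudospectral shattering and inverse-free matrix pencil diagonalization, arXiv:2306.03700.

[7] M. Dereziński, Y. Nakatsukasa, E. Rebrova, Towards universal convergence of backward error in linear system solvers, arXiv:2604.16075.

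[8] P.F. Fischer, Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides, Comput. Methods Appl. Mech. Engrg. 163 (1998) 193–204.

[9] G.H. Golub, Q. Ye, Inexact inverse iteration for generalized eigenvalue problems, BIT 40 (2000) 671–684.

[10] P. Griffiths, J. Harris, Principles of Algebraic Geometry, Wiley, New York, 1978.

[11] N. Halko, P.G. Martinsson, J.A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011) 217–288.

[12] M. Hardt, E. Price, The noisy power method: a meta algorithm with applications, in: Advances in Neural Information Processing Systems 27, 2014.

[13] J. Kuczyński, H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992) 1094–1122.

[14] C. Martin, R. Hermann, Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants, SIAM J. Control Optim. 16 (1978) 743–755.

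[15] K. Meerbergen, A. Spence, D. Roose, Shift-invert and Cayley transforms for detection of rightmost eigenvalues of nonsymmetric matrices, BIT 34 (1994) 409–423.

[16] M. Robbé, M. Sadkane, A. Spence, Inexact inverse subspace iteration with preconditioning applied to non-Hermitian eigenvalue problems, SIAM J. Matrix Anal. Appl. 31 (2009) 92–113.

[17] R. Shah, N. Srivastava, E. Zeng, Sparse pseudospectral shattering, arXiv:2411.19926.

[18] V. Simoncini, D.B. Szyld, Theory of inexact Krylov subspace methods and applications to scientific computing, SIAM J. Sci. Comput. 25 (2003) 454–477.

[19] G.W. Stewart, Simultaneous iteration for computing invariant subspaces of non-Hermitian matrices, Numer. Math. 25 (1976) 123–136.

[20] L.N. Trefethen, M. Embree, Spectra and Pseudospectra, Princeton University Press, Princeton, 2005.

[21] F. Xue, H.C. Elman, Fast inexact subspace iteration for generalized eigenvalue problems with spectral transformation, Linear Algebra Appl. 435 (2011) 601–622.

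[22] Q. Ye, P. Zhang, Inexact inverse subspace iteration for generalized eigenvalue problems, Linear Algebra Appl. 434 (2011) 1697–1715.
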